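# A short proof of the limit theorem for bagged nearest neighbour classifiers

Claude

*Autonomous unpublished manuscript*

**Summary.** Hall and Samworth found the large sample limits of the classification probabilities and the risk of the bagged nearest neighbour classifier. A short, complete proof of their theorem is given. The bagged vote is written exactly as the probability that one resampled minimum lies below another, and its limit then follows from the strong law of large numbers and Slutsky's lemma. The same argument covers with- and without-replacement resampling, and both positive and vanishing sampling fractions. It needs no approximation of the data by a spatial point process, no truncation of a weighted sum and no calculation of the mean or variance of the vote. A few more lines give their uniform result for populations without densities.

*Keywords:* Bayes risk; Bootstrap; Classification error; Exponential spacings; Order statistics; Sample minimum; Sampling fraction

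## 1. Introduction

Bagging (Breiman, 1996) applies a classifier to many resamples of the training data and reports the majority decision. Its effect on the nearest neighbour classifier is described by the main result, theorem 2, of Hall and Samworth (2005). If the sampling fraction has a positive limit, the decision behaves like a vote among independent labels with geometrically decreasing weights. If the fraction tends to 0 while the resample sizes diverge, the Bayes rule is recovered.

The original proof ranks the two training samples together, which makes the vote a sum of dependent labels with random weights. It approximates the labels by those of a marked Poisson process in $\mathbb R^d$, approximates resampling by thinning and then combines the approximations. These steps concern a fixed number of neighbours. When the sampling fraction vanishes, so does the weight of any fixed number of neighbours, and a second argument is required. Hall and Samworth give one, based on the mean and variance of the vote, in their Appendix A.4.

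In this paper we rank each sample separately. A resample then matters only through the smallest rank that it contains, and that rank is independent of the data. Once the ordered distances are expressed through sums of exponential variables, the vote converges almost surely, and both regimes follow from one explicit tail probability. The whole proof occupies Appendices A.1–A.3. It includes a step that is needed but left implicit in the original, namely that the limiting vote is almost surely not tied.

Much of the later literature treats a single sample of independent labelled observations, resampled without regard to class. Bagging then gives a weighted nearest neighbour rule with deterministic weights (Steele, 2009; Biau *et al.*, 2010). For vanishing sampling fractions, Biau and Devroye (2010) deduced universal consistency from the theorem of Stone (1977), and Samworth (2012) expanded the regret. Mayala *et al.* (2024) proved asymptotic normality for class-by-class subsampling under Lipschitz conditions. None of these results contains the two-sample theorem for all sampling fractions, and none is used here.

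Our method is closest to work on bootstrapping extremes; see Bickel and Freedman (1981), Swanepoel (1986), Angus (1993), Deheuvels *et al.* (1993) and Fukuchi (1994). Lemma 1, although proved below, belongs in substance to that literature. Hall and Samworth themselves noted an analogy with bootstrap problems that require small resamples. What we add is the exact reduction of their theorem to such a problem. The coin tossing that puts the limit into series form is their calculation (A.2). The absence of atoms in that series is a special case of a theorem of Lévy (1931), and we verify it by the standard device of considering a largest atom.

## 2. Definitions of the classifier and its risk

### 2.1. The bagged vote

Let $\mathcal X$ and $\mathcal Y$ be independent random samples, of sizes $m$ and $n$, from populations $\Pi_X$ and $\Pi_Y$ with densities $f$ and $g$ on $\mathbb R^d$. Distance is measured by any norm $\|\cdot\|$. Resamples of sizes $m_1\leqslant m$ and $n_1\leqslant n$ are drawn independently from $\mathcal X$ and $\mathcal Y$, either both with replacement or both without. We regard $m$, $m_1$ and $n_1$ as functions of $n$.

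The *vote* at a point $z$ is

$$V_n(z)=P(\text{the resampled value nearest to } z \text{ comes from } \mathcal X\mid\mathcal X,\mathcal Y).$$

The bagged classifier, with infinitely many resamples, assigns $z$ to $\Pi_X$ if $V_n(z)>\frac12$ and to $\Pi_Y$ if $V_n(z)<\frac12$. A tied vote may be settled in either way. Write $P_n(z)$ for the probability that $z$ is assigned to $\Pi_X$.

### 2.2. Error rate

For prior probabilities $p\in(0,1)$ and $1-p$, the risk is

$$\mathrm{err}_n=\int\big[p\{1-P_n(z)\}f(z)+(1-p)P_n(z)\,g(z)\big]\,\mathrm dz. \tag{2.1}$$

Where $f(z)+g(z)>0$, put

$$q(z)=\frac{p\,f(z)}{p\,f(z)+(1-p)\,g(z)}.$$

The Bayes rule chooses $\Pi_X$ when $q(z)>\frac12$.

## 3. Limits of bagged nearest neighbour classifiers

### 3.1. Main result

We assume that, as $n\to\infty$,

$$m_1,n_1\to\infty,\qquad \frac{m_1}{m}\to l,\qquad \frac{n_1}{n}\to l,\qquad \frac{m_1}{n_1}\to\frac{p}{1-p}, \tag{3.1}$$

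where $0\leqslant l\leqslant1$. Let $\rho=\exp(-l)$ for resampling with replacement and $\rho=1-l$ for resampling without. Let $J_1,J_2,\ldots$ be independent 0–1 variables with mean $q(z)$ and, reading $0^0$ as 1, define

$$W(\rho,z)=\begin{cases}\displaystyle\sum_{j=1}^\infty\rho^{j-1}(1-\rho)J_j&\text{if }\rho<1,\\[2mm] q(z)&\text{if }\rho=1,\end{cases}\qquad\quad P(\rho,z)=P\{W(\rho,z)>\tfrac12\}.$$

**Theorem 1** (Hall and Samworth (2005), theorem 2). Let $f$ and $g$ be continuous and let condition (3.1) hold.

(a) At each $z$ with $f(z)+g(z)>0$, the vote $V_n(z)$ converges in distribution to $W(\rho,z)$.

(b) At each such $z$, $P_n(z)\to P(\rho,z)$, unless both $\rho=1$ and $q(z)=\frac12$.

(c) The risk satisfies

$$\mathrm{err}_n\to p\int\{1-P(\rho,z)\}f(z)\,\mathrm dz+(1-p)\int P(\rho,z)\,g(z)\,\mathrm dz.$$

Parts (b) and (c) are the conclusions of the original theorem. The points excluded from part (b) are those at which Hall and Samworth leave $P(\rho,z)$ undefined. When $l=0$ the limit in part (c) is the Bayes risk. Taking $m_1=m$ and $n_1=n$ without replacement gives the limiting risk of the ordinary nearest neighbour classifier (Cover and Hart, 1967).

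Continuity is used only to ensure that the averages of $f$ and $g$ over small balls centred at $z$ converge to $f(z)$ and $g(z)$. By Lebesgue's differentiation theorem this is true at almost every $z$ for any densities. The proof therefore gives part (c) without continuity.

### 3.2. The condition on sampling fractions

Hall and Samworth assume that $m_1,n_1\to\infty$, that $m_1/m\to l$, that $m/(m+n)\to p$ and that the two sampling fractions agree asymptotically. They write the last requirement as $m_1/m-n_1/n\to0$. For $l>0$ these assumptions are equivalent to condition (3.1).

For $l=0$, agreement of the fractions must be understood to mean that their *ratio* tends to 1. Their assumptions then imply condition (3.1), which is also the condition that they impose in their theorem 3.

A vanishing difference is not enough. Take normal populations with unit variance and means 0 and 1, and let $p=\frac12$, $m=n$, $n_1=\lfloor n^{1/2}\rfloor$ and $m_1=2n_1$. The vote does not involve the priors, so part (a), applied with $\frac23$ in place of $p$, shows that it converges in probability to $2f(z)/\{2f(z)+g(z)\}$. Hence $P_n(z)\to1$ for $\frac12<z<\frac12+\log 2$, although $q(z)<\frac12$ there. This shift of the odds is the bias from unequal subsampling that Mayala *et al.* (2024) discuss.

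More generally, let $l=0$ and suppose that $m_1/n_1\to c\in[0,\infty]$ along a subsequence. For these normal populations the proof of part (a) gives the limiting vote $cf/(cf+g)$, read as 1 if $c=\infty$ (interchange the populations). Part (b) therefore forces $c=p/(1-p)$, so the last limit in condition (3.1) is necessary.

## 4. Populations without densities

Now let $X$ and $Y$, drawn from $\Pi_X$ and $\Pi_Y$, take values in a Banach space. Assume that, for every $z$,

$$F_z(r)=P(\|X-z\|\leqslant r)\ \text{ and }\ G_z(r)=P(\|Y-z\|\leqslant r)\ \text{ are continuous and vanish at } r=0. \tag{4.1}$$

For $\eta,\varepsilon>0$, let $\mathcal S_Y(\eta,\varepsilon)$ be the set of $z$ such that $G_z(\eta)>\varepsilon$ and

$$(1-p)\,G_z(r)\geqslant(1+\eta)\,p\,F_z(r)\qquad\text{for }0<r<\eta.$$

Define $\mathcal S_X(\eta,\varepsilon)$ by interchanging the populations and their priors.

**Theorem 2** (Hall and Samworth (2005), theorem 3). Let condition (4.1) hold, and let condition (3.1) hold with $l=0$. Then $P_n(z)\to1$ uniformly on $\mathcal S_X(\eta,\varepsilon)$, and $P_n(z)\to0$ uniformly on $\mathcal S_Y(\eta,\varepsilon)$.

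The proof is in Appendix A.4. Uniformity requires no extra estimate, because lemma 1 involves neither $z$ nor the populations.

## Appendix A: Technical details

Let $\Gamma_1<\Gamma_2<\ldots$ be the partial sums of independent standard exponential variables, and let $(\Gamma_i')$ be an independent copy of $(\Gamma_i)$. We use two textbook facts.

(i) The variables $U_i=\Gamma_i/\Gamma_{m+1}$, $1\leqslant i\leqslant m$, are jointly distributed as the order statistics of $m$ independent uniform variables on $(0,1)$ (Feller (1971), section III.3). The same applies to $U_i'=\Gamma_i'/\Gamma_{n+1}'$, $1\leqslant i\leqslant n$.

(ii) For $0<q<1$, merge the sequences $(\Gamma_i/q)$ and $(\Gamma_i'/(1-q))$ in increasing order. Then each term comes from the first sequence with probability $q$, independently of the origins of the others. Indeed, by lack of memory, each step is a fresh comparison of independent exponential variables with rates $q$ and $1-q$.

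### A.1. The vote as a comparison of two minima

Fix $z$, and let $F$ and $G$ be the distribution functions of $\|X-z\|$ and $\|Y-z\|$. In both theorems they are continuous and vanish at 0, so almost surely no two distances are tied.

Rank each sample by distance from $z$, and let $I$ and $I'$ be the smallest ranks that appear in the resamples from $\mathcal X$ and $\mathcal Y$. Resampling the data amounts to resampling their ranks, so $I$ and $I'$ are independent of each other and of the data.

Our assertions involve only the distribution of $V_n(z)$ for each $n$ and $z$. By fact (i) we may therefore take the ordered distances in the two samples to be $F^{-1}(U_i)$ and $G^{-1}(U_i')$, where $F^{-1}(u)=\inf\{r:F(r)\geqslant u\}$. Write $P^*$ for probability with the sequences $(\Gamma_i)$ and $(\Gamma_i')$ held fixed. Since $F^{-1}(u)\leqslant r$ if and only if $u\leqslant F(r)$,

$$V_n(z)=P^*\{U_I\leqslant H(U'_{I'})\},\qquad\text{where } H=F\circ G^{-1}. \tag{A.1}$$

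### A.2. The limit of a resampled minimum

**Lemma 1.** Assume condition (3.1). For almost every realization of the two sequences, $(m_1U_I,\,n_1U'_{I'})$ converges in $P^*$-distribution to a pair $(A,A')$ with independent components. If $l=0$, both are standard exponential. If $l>0$, then $A=l\,\Gamma_N$ and $A'=l\,\Gamma'_{N'}$, where $P^*(N>i)=P^*(N'>i)=\rho^i$ for $i=0,1,\ldots$.

*Proof.* By independence it suffices to treat one component. By the strong law we may suppose that $\Gamma_i/i\to1$, and so may replace $m_1U_I$ by $(m_1/m)\Gamma_I$. The event $I>i$ says that the resample misses the first $i$ ranks. Hence, with and without replacement respectively,

$$P^*(I>i)=\Big(1-\frac im\Big)^{m_1}\qquad\text{or}\qquad P^*(I>i)=\prod_{s=0}^{i-1}\Big(1-\frac{m_1}{m-s}\Big).$$

If $l>0$, fix $i$. Each expression tends to $\rho^i$, so $I\to N$ and $(m_1/m)\Gamma_I\to l\,\Gamma_N$ in distribution.

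If $l=0$, take $i=\lfloor tm/m_1\rfloor$ with $t>0$. Since $i/m\to0$ and $im_1/m\to t$, each expression tends to $\exp(-t)$. Thus $m_1I/m$ has a standard exponential limit. In particular $I\to\infty$ in probability, so $\Gamma_I/I\to1$ in probability and $(m_1/m)\Gamma_I$ has the same limit. ∎

### A.3. Proof of theorem 1

*Part (a).* Write $q=q(z)$ and $W=W(\rho,z)$. Interchanging the populations replaces $V_n(z)$, $q$ and $W$ by $1-V_n(z)$, $1-q$ and $1-W$, so we may assume that $g(z)>0$. Then $r=G^{-1}(u)$ decreases to 0 with $u$, and continuity of the densities gives

$$H(u)/u=F(r)/G(r)\to f(z)/g(z).$$

Lemma 1 and $n_1\to\infty$ imply that $U'_{I'}\to0$ in $P^*$-probability. Hence, in the same sense,

$$\frac{m_1H(U'_{I'})}{n_1U'_{I'}}\to\theta=\frac{p\,f(z)}{(1-p)\,g(z)}=\frac q{1-q}.$$

Also $P^*(A=\theta A')=0$ almost surely. This is clear if $l=0$, and it holds for $l>0$ because, with probability 1, $\Gamma_i\neq\theta\,\Gamma_k'$ for all $i$ and $k$. Equation (A.1), lemma 1 and Slutsky's lemma now give

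$$V_n(z)\to P^*(A\leqslant\theta A')\qquad\text{almost surely.} \tag{A.2}$$

It remains to recognize this limit as $W$. If $l=0$ it equals $\theta/(1+\theta)=q$, and if $q=0$ it equals 0. Otherwise it equals $P^*\{\Gamma_N/q\leqslant\Gamma'_{N'}/(1-q)\}$. To generate $N$ and $N'$, toss a coin with heads probability $1-\rho$ at every term of the two sequences in fact (ii), and record the index of the first head in each. The event in question says that the first head in the merged sequence falls on a term of the first sequence. Its $P^*$-probability is $\sum_j\rho^{j-1}(1-\rho)J_j$, where $J_j$ indicates that the $j$th merged term comes from the first sequence. By fact (ii) the $J_j$ are independent with mean $q$.

*Part (b).* By part (a), it suffices to show that $P(W=\frac12)=0$. If $\rho=1$ this is the assumption $q\neq\frac12$. If $\rho=0$ or $q\in\{0,1\}$, then $W\in\{0,1\}$. In the remaining case, conditioning on $J_1$ shows that $a(x)=P(W=x)$ satisfies

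$$a(x)=(1-q)\,a\Big(\frac x\rho\Big)+q\,a\Big(\frac{x-1+\rho}{\rho}\Big).$$

If $W$ has atoms, then finitely many of them have maximal mass. Let $x\geqslant0$ be the rightmost of these. Both arguments on the right-hand side must also have maximal mass. The first forces $x/\rho\leqslant x$, so $x=0$. The second is then negative, which is impossible because $W\geqslant0$.

*Part (c).* The integrand in equation (2.1) is bounded by $f+g$. Where $pf=(1-p)g$, it does not depend on $P_n(z)$. Everywhere else part (b) applies. Dominated convergence completes the proof. ∎

### A.4. Proof of theorem 2

Let $z\in\mathcal S_Y(\eta,\varepsilon)$. For $0<u\leqslant\varepsilon$ we have $0<G^{-1}(u)<\eta$, and hence $H(u)\leqslant bu$, where $b=(1-p)/\{p(1+\eta)\}$. By equation (A.1),

$$V_n(z)\leqslant P^*(U_I\leqslant b\,U'_{I'})+P^*(U'_{I'}>\varepsilon).$$

Call the right-hand side $T_n$. It does not depend on $z$, and by lemma 1 it converges almost surely to

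$$P^*\{A\leqslant A'/(1+\eta)\}=1/(2+\eta)<\tfrac12.$$

Thus $P_n(z)\leqslant P(T_n\geqslant\frac12)\to0$, uniformly on $\mathcal S_Y(\eta,\varepsilon)$. Interchanging the populations gives the result for $\mathcal S_X(\eta,\varepsilon)$. ∎
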